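# On the Correction of Errors by Relaxation Labeling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hummel and Zucker proved that relaxation labeling reaches a strictly consistent labeling in finite time if every object starts near its correct label. They asked for an extension in which some objects start completely wrong. We give such an extension for their continuous-time process. For arbitrary compatibilities, we bound the radius of attraction from below in terms of the asymmetry of the compatibilities and the distance to the nearest other approximately consistent labeling. For symmetric integer compatibilities without self-interaction, the radius equals the distance to the nearest other consistent labeling, up to a factor depending only on the degree and the range of the supports. We then consider random errors in symmetric problems with $n$ objects, bounded degree, bounded supports, and a margin of consistency bounded below. If no other approximately consistent labeling lies within a distance of order $\log n$, a fixed positive rate of locally stochastic errors is corrected exactly, in time $O(\log n)$, with probability at least $1-1/n$. The isolation condition is also necessary if correction must survive small changes in the supports.

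**Index Terms**—Consistency, domain of attraction, error correction, projected dynamical systems, relaxation labeling.

## Motivation

Context is most valuable when a local measurement is wrong. A relaxation process should be able to overrule a detector that has confidently chosen a false label, and in a large image it must do so at many places at once.

The local convergence theorem of Hummel and Zucker [13, Theorem 9.1] gives no such guarantee. It attracts the process to a strictly consistent labeling only when all objects are already nearly correct. Its authors point out this limitation at the end of their Section IX, and propose allowing a few "noncritical" objects to be entirely mislabeled.

There is an evident obstacle. The process stops at every consistent labeling, so it cannot repair errors that produce another one. We show that, for symmetric compatibilities on graphs of bounded degree, nearby consistent or approximately consistent labelings are the only obstacle, up to constant factors. Random errors can be much more numerous: isolation to distance $\log n$ suffices to correct a number of them proportional to $n$.

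## I. Introduction to the Correction Problem

There are $n$ objects, each with $m\ge2$ labels. A *labeling* $p$ gives object $i$ nonnegative weights $p_i(\lambda)$ with sum one. The set $\mathbb K$ of labelings is a product of simplices, and its vertices are the *unambiguous* labelings.

The objects form a graph of maximum degree at most $\Delta$. Let $N[i]$ consist of $i$ and its neighbors. The *support* $s_i(\lambda;p)$ is a polynomial that depends only on the $p_j$ with $j\in N[i]$ and is affine in each of them separately. The principal example is $s=Rp$, that is,

$$s_i(\lambda;p)=\sum_{j,\mu}r_{ij}(\lambda,\mu)\,p_j(\mu).$$

Constant terms and higher order compatibilities among distinct objects are also allowed. Fix $L$ such that

$$|s_i(\lambda;p)-s_i(\mu;p)|\le L\qquad\text{for all }i,\lambda,\mu\text{ and }p\in\mathbb K .$$

A labeling is *consistent* if every label of positive weight has maximal support at its object.

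Let $w(p)$ be the Euclidean projection of $s(p)$ onto the tangent cone $T_p$ of $\mathbb K$. The relaxation process is

$$\dot p=w(p).\tag{1}$$

For a Lipschitz field on a convex polyhedron, this equation has a unique absolutely continuous solution for $t\ge0$, which depends continuously on its initial point [7]. The stopping points are the consistent labelings.

Hummel and Zucker use the velocity $w/\|w\|$, which traces the same curves at unit speed. Since $w$ is bounded, arrival in finite time under (1) implies arrival in finite time for their system. All times below refer to (1).

We use three standard properties of the projection.

1) There are numbers $c_i$ such that $w_i(\lambda)=s_i(\lambda)-c_i$ if $p_i(\lambda)>0$, and $w_i(\lambda)=\max\{s_i(\lambda)-c_i,0\}$ otherwise. These components sum to zero. Hence $c_i$ lies between the extreme supports at $i$, and $|w_i(\lambda)|\le L$.

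2) We have $s\cdot w=\|w\|^2$ and $\|w\|=\max\{s\cdot y:y\in T_p,\ \|y\|\le1\}$.

3) Since $T_p\subseteq T_{p'}$ for $p'$ near $p$, the function $\|w\|$ is lower semicontinuous. It is therefore bounded away from zero on any compact set containing no consistent labeling.

Throughout, $e$ is an unambiguous labeling that assigns label $\lambda_i$ to object $i$. Put

$$g_i(p)=s_i(\lambda_i;p)-\max_{\mu\ne\lambda_i}s_i(\mu;p),\qquad \gamma=\min_i g_i(e).$$

We assume that $e$ is *strictly consistent*, meaning that its *margin* $\gamma$ is positive. Errors are measured by

$$x_i=1-p_i(\lambda_i),\qquad d(p)=\sum_i x_i=\tfrac12\|p-e\|_1 .$$

Object $i$ is *faulty* if $x_i>0$. A completely wrong object contributes $1$ to $d$. The *radius of attraction* $\rho$ is the supremum of those $r$ for which every trajectory with $d(p(0))<r$ reaches $e$ in finite time. The Hummel–Zucker theorem says that $\rho>0$.

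## II. Earlier Convergence Results

Local attraction has been established in several other frameworks. Pelillo [17] and Torsello and Pelillo [19] treat multiplicative relaxation schemes, and Zhang and Nagurney [20] study stability for general projected dynamical systems.

In game theory, $e$ is a strict Nash equilibrium. Mertikopoulos and Zhou [16] prove convergence of learning through *variational stability*, the inequality $s(p)\cdot(e-p)>0$ for $p\ne e$ near $e$. Zhang, Ren, and Li [21] give an explicit neighborhood from which projected gradient play reaches a strict equilibrium in finitely many steps. That neighborhood again requires every player to be nearly correct. Variational stability can fail after a bounded number of errors in problems where our radius grows with $n$ (Example 10.1).

Correction of many errors is known for particular discrete systems, including Hopfield memories [14] and expander codes [18]. The closest precedents for our treatment of random errors are two transfer results. Fawzi, Grospellier, and Leverrier [10], following Kovalev and Pryadko [15], pass from worst-case errors to random errors for local decoders. Fatès, Marcovici, and Taati [9] do so for cellular automata that remove finite errors sufficiently quickly, for instance in linear time.

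The argument in [10] uses the fact that the decoder disturbs a number of positions proportional to the number of initial errors. This follows when every step costs a fixed amount of energy. Under (1), an object can be disturbed at arbitrarily small cost. We will instead bound the total time for which separate groups of errors survive.

## III. Approximate Consistency

Fix a tolerance $\eta$ with $0<\eta\le\gamma/2$.

**Definition 3.1:** A labeling is *$\eta$-consistent* if every label of positive weight has support within $\eta$ of the maximum at its object. Let $D$ be the infimum of $d(p)$ over consistent labelings $p\ne e$, and let $D_\eta$ be the infimum over $\eta$-consistent labelings $p\ne e$. An empty infimum is $\infty$. □

In game theory these labelings are called well-supported approximate equilibria. Clearly $D_\eta\le D$ and $\rho\le D$. Set

$$\theta=\frac{\eta}{2L(\Delta+1)}.$$

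**Lemma 3.2:**

a) If $x_j\le\theta$ for all $j\in N[i]$, then $\dot x_i\le-\eta/2$ when $x_i>0$, and $\dot x_i=0$ when $x_i=0$.

b) If $x_j(0)\le\theta$ for all $j$, then every $x_j$ is nonincreasing and the process reaches $e$ in finite time.

c) An $\eta$-consistent labeling $p$ has at most $(\Delta+1)d(p)/\theta$ faulty objects. Moreover, $D_\eta\ge\theta$.

*Proof:* Choose a label independently at each object according to $p$. By separate affinity, $s_i(\lambda;p)$ is the expected support at the resulting unambiguous labeling. That labeling agrees with $e$ on $N[i]$ with probability at least $1-\sum_{j\in N[i]}x_j$. Since $\gamma\le L$,

$$g_i(p)\ge\gamma-2L\sum_{j\in N[i]}x_j.\tag{2}$$

Suppose $g_i>0$. If $x_i=0$, then $w_i=0$. If $x_i>0$, we claim that $w_i(\lambda_i)=s_i(\lambda_i)-c_i\ge g_i/2$. Otherwise every other label has $s_i(\mu)-c_i<-g_i/2$. One of these labels has positive weight, so the components of $w_i$ would have a negative sum.

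Part a) now follows from (2). Part b) follows as well, since all $g_i$ are positive on a neighborhood of $\{\max_jx_j\le\theta\}$, which makes this set invariant.

In an $\eta$-consistent labeling, a faulty object $i$ has $g_i\le\eta$. By (2), some $j\in N[i]$ has $x_j\ge\theta$. There are at most $d(p)/\theta$ such objects $j$, which proves c). □

We also need a measure of asymmetry. Fix a polynomial $H$, called the *energy*, and a number $\kappa\ge0$ such that

$$H(e)=0,\qquad z:=s+\operatorname{grad}H,\qquad \|z(p)\|\le\kappa\sqrt{d(p)}\quad\text{on }\mathbb K.\tag{3}$$

Such a pair always exists. One may take $H=-s(e)\cdot(p-e)$, because $s$ is Lipschitz and $\|p-e\|^2\le2d(p)$. For $s=Rp$, a better choice is

$$H=-s(e)\cdot(p-e)-\tfrac12(p-e)\cdot R(p-e),\qquad \kappa=\|R-R^{T}\|,$$

with the operator norm. We call the problem *symmetric* if $\kappa=0$. For a symmetric matrix $R$, the energy is half the loss of average local consistency relative to $e$.

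For any $p,p'\in\mathbb K$ we have $s(p')\cdot(e-p)\le Ld(p)$ and $\|p-e\|\le2d(p)$. Integration along the segment from $e$ to $p$ therefore gives

$$H(p)\le\bigl(L+2\kappa\sqrt{d(p)}\bigr)d(p).\tag{4}$$

## IV. Overview of Results

Sections V and VI concern errors in arbitrary positions. For symmetric integer compatibilities without self-interaction, Theorem 5.2 gives

$$\frac{D-\Delta-1}{L}\le\rho\le D.$$

For arbitrary compatibilities, Theorem 6.1 gives

$$\rho\ge\frac{\eta}{4L}\min\Bigl\{D_\eta,\frac{\eta^2}{16\kappa^2}\Bigr\},$$

together with a correction time proportional to the initial error. The right side is always positive, so this contains the Hummel–Zucker theorem. It allows many completely wrong objects when $e$ is well isolated and the asymmetry is small. Neither theorem assumes that $e$ minimizes $H$ globally.

Sections VII and VIII concern random errors. Theorem 8.1 bounds the probability of failure, and Corollary 8.2 derives a necessary and sufficient condition for robust correction in bounded symmetric problems. Section IX replaces small asymmetry by a hypothesis on correction times.

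Section X shows that the factors $1/L$ and $\eta/L$ above are optimal up to absolute constants. It also shows that isolation alone is insufficient for asymmetric problems.

## V. Symmetric Compatibilities

Estimating a domain of attraction by an energy level is a classical method [6]. Our task is to obtain a suitable level from a distance. The first step uses the deformation argument of mountain pass theory [2].

For $a\ge0$, let $W_a$ be the set of labelings joined to $e$ by a path in $\mathbb K$ on which $H\le a$. The path components of a compact semialgebraic set are its connected components [3, Ch. 2], so $W_a$ is compact.

**Lemma 5.1:** Let $0<M\le n$ and $U=\{d<M\}$. Suppose that

i) $e$ is the only consistent labeling in $U$;

ii) $\operatorname{grad}H\cdot w\le-\|w\|^2/2$ on $U$;

iii) $\varphi$ is a function such that $\varphi(d(p))\le a$ whenever $p\in W_a\subseteq U$.

Then, for $0<r<M$, the energy is at least $\varphi(r)$ somewhere on every path from $e$ to $\{d=r\}$. In particular, if $d(p(0))<r$ and $H<\varphi(r)$ on the segment from $e$ to $p(0)$, then $d(p(t))<r$ for all $t$.

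*Proof:* Let $h(r)$ be the infimum of $\max H$ over paths from $e$ to $\{d=r\}$. This function is finite and nondecreasing. It is also positive. Indeed, for small $r$, Lemma 3.2 b) carries each point of the compact set $\{d=r\}$ to $e$ inside $U$, with a strict loss of energy.

We show that $h(r)<h(r')$ whenever $r<r'<M$. On the compact set

$$Q=\{d\le r',\ H\ge h(r')/2\}$$

we have $\|w\|\ge c$ for some $c>0$. Put $\tau=(r'-r)/(2nL)$. Choose a path from $e$ to $\{d=r'\}$ on which $H<h(r')+c^2\tau/2$, and cut it at its first point with $d=(r+r')/2$.

Let each point of the shortened path follow (1) for time $\tau$. Since $|\dot d|\le nL$, all points remain in $\{d\le r'\}$. We obtain a continuous path from $e$ to a point with $d\ge r$. Each point either ends with $H<h(r')/2$, or stays in $Q$ and loses at least $c^2\tau/2$ of energy. Thus $\max H<h(r')$ on the new path, and $h(r)<h(r')$.

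For $h(r)<a<h(r')$, the set $W_a$ lies in $U$ and meets $\{d=r\}$. Hence $\varphi(r)\le a$. Letting $a$ decrease to $h(r)$ proves the first assertion. For the second, apply the first to the segment followed by the trajectory, stopped when it first reaches $d=r$. □

Let $\delta$ be the least nonzero difference, in absolute value, between two supports at one object of an unambiguous labeling. For integer compatibilities, $\delta\ge1$. Let $\chi\le\Delta+1$ be the chromatic number of the graph.

**Theorem 5.2:** Suppose that the problem is symmetric and that $s_i$ does not depend on $p_i$ for any $i$. Then

$$\max\Bigl\{\frac{\delta(D-\chi)}{L},\ \frac{\delta D}{8L(\Delta+1)^2}\Bigr\}\le\rho\le D.$$

The proof combines rounding in the style of Ageev and Sviridenko [1] with a descent argument familiar in coding theory (compare [5], [18]).

*Proof:* First suppose $D<\infty$. We verify Lemma 5.1 with $M=D$ and $\varphi(r)=\delta(r-\chi)$. Conditions i) and ii) are immediate. For iii), let $p\in W_a\subseteq\{d<D\}$.

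Take one color class of a proper coloring, and hold the other objects fixed. Both $H$ and $d$ are affine on the product of the simplices of this class. Maximize $d$ over the part of the product where $H$ does not exceed its current value. The maximum is attained at a vertex of this polytope. Only one inequality has been added, so that vertex lies on an edge of the product, along which a single object varies.

Move in a straight line to this maximizer, and then along the edge to an endpoint at which $H$ is no larger. The class is now unambiguous, $d$ has fallen by at most $1$, and the motion has stayed in $W_a$. Treating the classes in turn produces an unambiguous $p^*\in W_a$ with $d(p^*)\ge d(p)-\chi$.

Starting from $p^*$, repeatedly switch one object to a label of larger support. Each switch lowers $H$ linearly along an edge, by at least $\delta$. The sequence ends at a consistent labeling in $W_a$, which must be $e$. At least $d(p^*)$ switches were made, so

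$$a\ge H(p^*)\ge\delta\,d(p^*)\ge\delta(d(p)-\chi).$$

This proves iii).

If $Ld(p(0))<\delta(D-\chi)$, choose $r<D$ with $Ld(p(0))<\delta(r-\chi)$. Since $\delta\le L$, we have $d(p(0))<r$. By (4) and Lemma 5.1, the trajectory stays in $\{d<r\}$. Now $\dot H=-\|w\|^2$, and $\|w\|$ is bounded away from zero on $\{\theta\le d\le r\}$. The trajectory must therefore enter $\{d<\theta\}$, from which it reaches $e$. If $D=\infty$, this last argument applies to every trajectory, with $r=n$.

The second lower bound follows from the first when $D\ge2(\Delta+1)$. Otherwise use $\rho\ge\theta$, with $\eta=\gamma/2$ and $\gamma\ge\delta$. □

## VI. A Convergence Result for Arbitrary Compatibilities

Approximate consistency allows us to drop the hypotheses of Theorem 5.2. From now on, let

$$M=\min\Bigl\{D_\eta,\frac{\eta^2}{16\kappa^2}\Bigr\},\qquad U=\{d<M\},$$

where the second term is $\infty$ if $\kappa=0$. By Lemma 3.2 c), $M>0$.

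**Theorem 6.1:** Let $e$ be strictly consistent, and let $0<\eta\le\gamma/2$. If

$$d(p(0))<\frac{\eta M}{4L},$$

then the trajectory stays in $U$, and $p(t)=e$ for all $t\ge 8L\,d(p(0))/\eta^2$.

*Proof:* On $U$ we have $\|z\|\le\eta/4$, and (4) gives

$$H\le2Ld.\tag{5}$$

A labeling $p\in U\setminus\{e\}$ is not $\eta$-consistent. So there are $i,\lambda,\mu$ with $p_i(\mu)>0$ and $s_i(\lambda)-s_i(\mu)>\eta$. Let $y\in T_p$ have entry $1$ at $(i,\lambda)$, entry $-1$ at $(i,\mu)$, and zeros elsewhere. Then

$$\operatorname{grad}H\cdot y<-\eta+\frac{\sqrt2\,\eta}{4}<-\frac\eta2,\qquad \|w\|>\frac{\eta}{\sqrt2}.\tag{6}$$

In particular $\|z\|\le\|w\|/2$, so throughout $U$,

$$\operatorname{grad}H\cdot w=-\|w\|^2+z\cdot w\le-\tfrac12\|w\|^2.\tag{7}$$

If $M>n$, then $U=\mathbb K$ and confinement is automatic. Otherwise, we verify condition iii) of Lemma 5.1 with $\varphi(r)=\eta r/2$, using Ekeland's penalization [8]. Given $p\in W_a\subseteq U$, let $\hat p$ minimize

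$$H(p')+\frac\eta4\|p'-p\|_1\qquad\text{over }p'\in W_a.$$

Suppose $\hat p\ne e$. A short move from $\hat p$ in the direction $y$ of (6) stays in $W_a$. It lowers $H$ at a rate greater than $\eta/2$ and raises the penalty at a rate at most $\eta/2$, which is impossible. Hence $\hat p=e$, and comparison with $p'=p$ gives

$$\tfrac12\eta\,d(p)\le H(p)\le a.$$

Choose $r$ with $4Ld(p(0))/\eta<r<M$. By (5) and Lemma 5.1, the trajectory stays in $\{d<r\}$.

In either case, (6) and (7) give $\dot H\le-\eta^2/4$ until $e$ is reached. Since $H$ is bounded, $e$ is reached. The energy lost is $H(p(0))\le2Ld(p(0))$, which gives the time bound. □

## VII. Geometric Structure of Errors

Errors that are far apart evolve independently for a time. We use this fact to divide a large set of errors into small ones. Nothing in this section depends on symmetry.

Let $E$ be the set of objects that are faulty at time zero. For $C\subseteq E$, let $p^C(t)$ be the trajectory whose initial labeling agrees with $p(0)$ on $C$ and with $e$ elsewhere. Put $v=L/\theta$. Distances between objects are graph distances.

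**Lemma 7.1:** Every faulty object of $p^C(t)$ is within distance $1+vt$ of $C$. If $C$ is the union of sets $C_j$ whose mutual distances exceed $4+2vT$, then on $[0,T]$,

$$p^C-e=\sum_j(p^{C_j}-e),\qquad \|w(p^C)\|^2=\sum_j\|w(p^{C_j})\|^2.\tag{8}$$

*Proof:* For $i\notin C$, let $\tau_i=\inf\{t:x_i(t)>0\}$, and suppose this time is finite. By Lemma 3.2 a) and continuity, some neighbor $j$ has $x_j(\tau_i)\ge\theta$. Since $|\dot x_j|\le L$, either $j\in C$ or $\tau_j\le\tau_i-1/v$. Tracing backward reaches $C$ in at most $1+v\tau_i$ steps.

Under the separation hypothesis, the faulty sets of the $p^{C_j}$ remain more than distance $2$ apart. Each $N[i]$ thus meets at most one of them. The vector $w_i$ depends only on the labeling of $N[i]$ and vanishes at $e$. So $e+\sum_j(p^{C_j}-e)$ solves (1), and the velocities $w(p^{C_j})$ are nonzero at disjoint sets of objects. Uniqueness gives (8). □

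We now group the errors at increasing scales, as in the work of Gács [11] and Bravyi and Haah [4].

**Definition 7.2:** Set $E_0=E$ and $t_q=q/(2v)$ for $q=0,1,\dots$. Join two members of $E_q$ if their distance is at most $q+4$. The resulting components are the *$q$-clusters*. A $q$-cluster $C$ is *alive* if $p^C(t_q)\ne e$, and $E_{q+1}$ is the union of the $q$-clusters that are alive.

For $q\ge1$, the *children* of a $q$-cluster are the $(q-1)$-clusters it contains, all of which are alive. The children of a $0$-cluster are its single objects. □

By (8), $p^{E_q}(t_q)=p^{E_{q+1}}(t_q)$. Induction and uniqueness give

$$p(t)=p^{E_q}(t)\qquad\text{for }q\ge1,\ t\ge t_{q-1}.\tag{9}$$

Give each cluster a tree on its objects, recursively. The tree of a $q$-cluster joins the trees of its children by links of length at most $q+4$.

Let $V(r)$ be the largest number of objects in a ball of radius $r$. For $b\ge1$, call a set $C$ *$b$-linked* if some tree on $C$ satisfies

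$$\prod_{\text{links }ij}V(\operatorname{dist}(i,j))\le b^{|C|}.$$

A random set $E$ is *$\varepsilon$-sparse* if $\Pr(S\subseteq E)\le\varepsilon^{|S|}$ for every set $S$. This is the locally stochastic error model of [12]. It includes independent errors of rate $\varepsilon$, and places no condition on the labels of the faulty objects.

**Lemma 7.3:** Let $k\ge1$ be an integer and $T>0$. Suppose that every labeling with at most $k$ faulty objects reaches $e$ by time $T$. Suppose also that, for every initial labeling, each cluster whose children have at most $k$ objects apiece is $b$-linked. If $E$ is $\varepsilon$-sparse, then

$$\Pr(p(T)\ne e)\le n(16b^2\varepsilon)^{k+1}.$$

*Proof:* Suppose no cluster has more than $k$ objects, and take $q$ with $t_{q-1}<T\le t_q$. Then (8) and (9) give $p(T)=e$. Otherwise, a cluster of size greater than $k$ with the least possible $q$ is $b$-linked. Failure therefore requires a $b$-linked subset of $E$ with more than $k$ objects.

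We count the $b$-linked sets of size $\ell$. For each object $i$, list all objects in order of distance from $i$. The rank of $j$ in this list is at most $V(\operatorname{dist}(i,j))$. A tree is specified by its root, one of at most $4^\ell$ rooted ordered shapes, and the rank $a_j$ of each other vertex in its parent's list. The number of rank sequences with product at most $b^\ell$ is at most

$$b^{2\ell}\sum_{a_1,\dots,a_{\ell-1}\ge1}\ \prod_ja_j^{-2}\le(2b^2)^\ell .$$

The probability of failure is thus at most $n\sum_{\ell>k}(8b^2\varepsilon)^\ell$. This gives the assertion when $16b^2\varepsilon\le1$, and the assertion is trivial otherwise. □

## VIII. A Convergence Result for Random Errors

We can now allow a small error at every object, together with arbitrary errors on a random set.

**Theorem 8.1:** Let $e$ be strictly consistent, and let $0<\eta\le\gamma/2$. There are positive constants $\sigma,c,\varepsilon_0$, depending only on $\Delta$ and $L/\eta$, with the following property. If $\{i:x_i(0)>\sigma\}$ is $\varepsilon$-sparse with $\varepsilon\le\varepsilon_0$, then for every integer $k$ with $1\le k<\eta M/(4L)$,

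$$\Pr\bigl(p(t)=e\ \text{ for all }t\ge9Lk/\eta^2\bigr)\ge1-n\varepsilon^{ck}.$$

*Proof:* By Theorem 6.1, a trajectory starting with at most $k$ faulty objects stays in $U$ and reaches $e$ by time $T=8Lk/\eta^2$. We verify the other hypothesis of Lemma 7.3.

Let $C$ be a $q$-cluster whose children have at most $k$ objects apiece. For $0\le a\le q$, let $n_a$ be the number of $a$-clusters in $C$, and put $n_{-1}=|C|$. Since $n_q=1$, the total length of the tree of $C$ is at most

$$\sum_{a=0}^{q}(a+4)(n_{a-1}-n_a)=4(|C|-1)+\sum_{a=0}^{q-1}(n_a-1)\le5|C|+\sum_{a=1}^{q-1}n_a.\tag{10}$$

We bound the last sum by the energy lost. Consider a child $C'$ and an index $1\le a\le q-1$. During $[t_{a-1},t_a]$, the trajectory $p^{C'}$ decomposes as in (8) into the trajectories of its $a$-clusters. Each of these clusters is alive and has at most $k$ objects, so its trajectory lies in $U\setminus\{e\}$ during this interval. By (6), each contributes at least $\eta^2/2$ to $\|w(p^{C'})\|^2$.

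The trajectory $p^{C'}$ also stays in $U$, and the interval has length $1/(2v)$. By (7), $p^{C'}$ loses at least $\eta^2/(8v)$ of energy in this interval for each $a$-cluster in $C'$. Its energy never increases, and by (5) its total loss is at most $2L|C'|$. Summing over $a$ and over the children gives

$$\sum_{a=1}^{q-1}n_a\le\frac{16vL}{\eta^2}\,|C|.$$

Since $V(r)\le(\Delta+1)^r$, inequality (10) shows that $C$ is $b$-linked, with

$$b=(\Delta+1)^{5+16vL/\eta^2}.$$

Here $vL/\eta^2=2(\Delta+1)(L/\eta)^3$, so $b$ depends only on $\Delta$ and $L/\eta$.

It remains to remove the small errors. Put

$$\sigma=\frac{\theta\eta}{3L},\qquad \tau=\frac{2\sigma}{\eta},\qquad F=\{i:x_i(0)>\sigma\}.$$

For $j\notin F$ we have $x_j\le\sigma+L\tau\le\theta$ on $[0,\tau]$. By Lemma 3.2 a), an object $i$ can be faulty at time $\tau$ only if $N[i]$ meets $F$.

A greedy selection from any set $S$ gives at least $|S|/(\Delta^2+1)$ objects with disjoint sets $N[i]$. If all of $S$ is faulty at time $\tau$, then $F$ meets each of these sets. Provided $(\Delta+1)\varepsilon\le1$, the faulty set at time $\tau$ is therefore $\varepsilon'$-sparse, where

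$$\varepsilon'=\bigl((\Delta+1)\varepsilon\bigr)^{1/(\Delta^2+1)}.$$

Take $c=1/(2\Delta^2+2)$. Choose $\varepsilon_0\le1/(\Delta+1)$ so small that $16b^2\varepsilon'\le\varepsilon^c$ for $\varepsilon\le\varepsilon_0$. Apply Lemma 7.3 from time $\tau$, and note that $\tau\le L/\eta^2$. □

For symmetric problems, this theorem has a converse.

**Corollary 8.2:** Consider a sequence of symmetric problems with $n\to\infty$, with common bounds $\Delta$ and $L$, and with margins at least $\gamma_0>0$. The following are equivalent.

a) There are $\eta\in(0,\gamma_0/2]$ and $\alpha>0$ such that $D_\eta\ge\alpha\log n$ for all large $n$.

b) There are $\beta,\varepsilon\in(0,1)$ such that the following holds for all large $n$. After arbitrary constants in $[0,\beta]$ are added to the individual supports, the process reaches $e$ with probability at least $1-1/n$ from every random initial labeling whose faulty set is $\varepsilon$-sparse.

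When these conditions hold, $\beta$ and $\varepsilon$ can be chosen so that arrival occurs within time $O(\log n)$, with the same probability.

*Proof:* Assume a), and take $\beta\le\eta/2$. The perturbed problem is symmetric, its margin is at least $\eta$, and its support differences are at most $2L$. Its $(\eta/2)$-consistent labelings are $\eta$-consistent for the original problem. Theorem 8.1 thus applies with tolerance $\eta/2$ and $k=\lfloor\alpha'\log n\rfloor$, for some fixed $\alpha'>0$. A sufficiently small fixed $\varepsilon$ makes $n\varepsilon^{ck}\le1/n$. This proves b) and the time bound.

Assume b), and put $\eta=\min\{\beta,\gamma_0/2\}$. Let $\hat p\ne e$ be $\eta$-consistent, with $\ell$ faulty objects. To the support of each label used by $\hat p$, add its shortfall from the maximum at $\hat p$. This makes $\hat p$ a stopping point. Start at $\hat p$ with probability $\varepsilon^\ell$, and at $e$ otherwise. The faulty set is $\varepsilon$-sparse, so b) gives $\varepsilon^\ell\le1/n$. By Lemma 3.2 c),

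$$d(\hat p)\ge\frac{\theta\ell}{\Delta+1}\ge\frac{\theta\log n}{(\Delta+1)\log(1/\varepsilon)}.\qquad\square$$

## IX. Generalization to Large Asymmetry

When $\kappa$ is large, Theorem 8.1 gives no information. The clusters remain useful if correction times for small sets of errors are known by other means.

**Proposition 9.1:** Let $e$ be strictly consistent, let $k\ge1$ be an integer, and let $T$ be a positive nondecreasing function. Suppose that, for $1\le\ell\le k$, every labeling with at most $\ell$ faulty objects reaches $e$ by time $T(\ell)$. Define $b$ by

$$\log b=\sum_{j\ge0,\ 2^j\le k}2^{-j}\log V\bigl(5+2vT(2^{j+1})\bigr).$$

If the initial faulty set is $\varepsilon$-sparse, then $\Pr(p(T(k))\ne e)\le n(16b^2\varepsilon)^{k+1}$.

*Proof:* Consider a cluster whose children have at most $k$ objects apiece. At each stage in the construction of its tree, orient the new links toward a largest child, and charge each link to the child $C'$ it leaves.

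If the parent is a $q$-cluster with $q\ge1$, then $C'$ is alive, so $t_{q-1}<T(|C'|)$. The link therefore has length at most $5+2vT(|C'|)$. This bound also holds when $q=0$.

Divide the cost $\log V(\text{length})$ of the link equally among the objects of $C'$. Between successive charges to one object, the size of the child containing it at least doubles. Each object is thus charged at most once for each range of sizes $[2^j,2^{j+1})$, and pays at most $\log b$ in all. The cluster is $b$-linked, and Lemma 7.3 applies. □

On a grid of fixed dimension, with $v$ fixed, $b$ remains bounded as $k$ grows even if $T(\ell)=O(\exp(\ell^\alpha))$ for some $\alpha<1$.

## X. Comparisons and Examples

We first compare our condition with variational stability.

**Example 10.1:** On an $N\times N$ torus with four neighbors and $N\ge5$, let

$$s_i(\lambda)=\sum_{j\text{ adjacent to }i}p_j(\lambda)+\mathbf 1_{\{\lambda=1\}},$$

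and let $e$ assign label $1$ everywhere. Here $\gamma=L=5$ and $\kappa=0$. Take $\eta=1/2$.

A nonempty faulty set with fewer than $N$ members misses a row and a column. Some member therefore has two correct neighbors, and $g_i\ge1$ there. Such a labeling is not $\eta$-consistent, so Lemma 3.2 c) gives $D_\eta\ge N/500$. The process thus corrects arbitrary errors whose number is a small multiple of $\sqrt n$, and a fixed positive rate of random errors.

Variational stability already fails for nine errors. A $3\times3$ block of label $2$ has $s(p)\cdot(e-p)=-3$. □

The next two examples have two labels. Write $f_i$ for the support of the wrong label minus that of the correct one. Then $\dot x_i=f_i/2$, except that motion out of $[0,1]$ is suppressed. In a $\frac12$-consistent labeling, every faulty object has $f_i\ge-\frac12$.

**Proposition 10.2:** For all integers $N\ge3$ and $k\ge1$, there is a symmetric integer problem without self-interaction, with $\Delta=3$, $L=15N$, and $\gamma>L/3$, such that

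$$D\ge D_{1/2}\ge kL/90,\qquad\rho\le3k.$$

Hence the factors $\delta/L$ and $\eta/L$ in Theorems 5.2 and 6.1 are optimal up to absolute constants.

*Proof:* The objects are pairs $(a,j)$, with $a$ taken modulo $k$ and $1\le j\le2N$. The successor $i^+$ of $i=(a,j)$ is $(a,j+1)$ if $j<2N$, and is $(a+1,N+1)$ if $j=2N$. The only directed cycle consists of the objects with $j>N$. Put $\omega_i=5(3N-j)$ and

$$H=\sum_i x_i\bigl(1+\omega_i(1-x_{i^+})\bigr).$$

This energy comes from symmetric integer compatibilities. The wrong label at $i$ has compatibility $-1-\omega_i$ with the correct label at $i^+$, and $-1$ with the wrong one. We have

$$f_i=\sum_{h:\,h^+=i}\omega_hx_h-\omega_i(1-x_{i^+})-1,$$

from which the claims about $L$ and $\gamma$ follow.

In a $\frac12$-consistent labeling other than $e$, every faulty object has a faulty predecessor. The whole cycle is therefore faulty. For $i=(a,j)$ with $j\ge N+2$ and predecessor $h$, the inequalities $f_i\ge-\frac12$ and $\omega_h\le2\omega_i$ give $x_h+x_{i^+}\ge\frac12$. Summing yields

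$$d\ge k(N-1)/4\ge kL/90.$$

Now start with $x_{(a,j)}=1$ for $j\le3$ and with all other objects correct. We claim that at each integer time $t\le N-1$,

$$x_{(a,j)}=1\qquad\text{for }t+1\le j\le\min\{2t+3,2N\}.$$

We use three bounds, for $i=(a,j)$:

- If $x_{(a,j-1)}=1$, then $f_i\ge4$.
- If $x_{i^+}=1$, then $f_i\ge-1$.
- If $x_{i^+}=1$ and $x_{(a,j-1)}\ge\frac12$, then $f_i>0$.

Suppose the claim holds at a time $t\le N-2$. As long as the members of the block other than the first remain at $1$, the first falls at rate at most $\frac12$, so it stays at least $\frac12$ until time $t+1$. The other members then have strictly positive $f_i$, so they do remain at $1$. The next two objects, where they exist, reach $1$ in half a time unit each. This proves the claim.

At time $N-1$ the whole cycle is completely wrong. Every object on it then has $f_i>0$, so it remains wrong forever. Thus $\rho\le3k$. □

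**Proposition 10.3:** For every $n\ge3$ there is an asymmetric integer problem with $\Delta=2$, $L=9$, and $\gamma=1$, for which $D_{1/2}\ge n/20$ and $\rho\le1$.

*Proof:* On a cycle, let $f_i=10x_{i-1}-1$. In a $\frac12$-consistent labeling, $x_i>0$ forces $x_{i-1}\ge1/20$. This gives the bound on $D_{1/2}$.

If $x_i(t)=1$, then $x_i\ge\frac12$ on $[t,t+1]$. Hence $f_{i+1}\ge4$ on this interval, and $x_{i+1}(t+1)=1$. A single completely wrong object thus prevents convergence to $e$. □

## XI. Summary and Conclusions

We have replaced the unspecified neighborhood of the Hummel–Zucker theorem by an explicit one, which contains labelings with completely wrong objects when $e$ is well isolated and the asymmetry is small. For bounded symmetric problems, the number of arbitrary errors that can be corrected is at least proportional to the distance to the nearest other approximately consistent labeling. In the same setting, logarithmic isolation characterizes robust correction of a positive rate of locally stochastic errors.

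Several questions remain. The error rate $\varepsilon_0$ given by our proof is very small, and we have not optimized it. Proposition 10.3 shows that Theorem 6.1 must depend on asymmetry, but we do not know whether $\kappa^{-2}$ is the right order. We also do not know whether, for integer compatibilities, $D$ can replace $D_\eta$ in the results on random errors. Finally, like the theorem they extend, our results concern continuous time, and finite step sizes require a separate analysis.

## Appendix: Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $d(p)$ | Total weight on wrong labels (Section I) |
| $D$, $D_\eta$ | Distance from $e$ to the other consistent, or $\eta$-consistent, labelings (Section III) |
| $\gamma$ | Margin of strict consistency (Section I) |
| $\delta$ | Least nonzero support difference at an unambiguous labeling (Section V) |
| $\Delta$, $L$ | Bounds on the degree and on support differences (Section I) |
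| $H$, $\kappa$ | Energy and asymmetry (Section III) |
| $M$ | $\min\{D_\eta,\eta^2/(16\kappa^2)\}$ (Section VI) |
| $\rho$ | Radius of attraction (Section I) |
| $\theta$, $v$ | Local error threshold and propagation speed (Sections III, VII) |
| $V(r)$ | Largest size of a ball of radius $r$ (Section VII) |
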